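# Sharp efficiency limits of moment estimation for the Linnik distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Fisher information is lost when the parameters of the Linnik L$(\alpha,\gamma)$ distribution, $0<\alpha<2$, are estimated by smooth functions of $k$ sample averages chosen in advance. The first $k$ log-moments lose the fraction $k^{-\kappa+o(1)}$, where $\kappa=\kappa(\alpha)\in(0,2)$ is determined by the complex zeros of the density. Fractional moments of real order cannot improve this exponent. For fixed $\alpha$ and in the worst case over $\gamma$, the smallest loss among all choices of $k$ statistics is $\exp\{-(\pi+o(1))\sqrt{2\kappa k}\}$, and moments of complex order attain it. Both laws hold for a class of analytic scale families with power tails. We also construct statistics that depend on neither parameter and lose at most $Ce^{-c\sqrt k}$ when $\alpha$ is bounded away from 2. As $\alpha\uparrow2$, the worst-case loss of every fixed finite family tends to one.

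## 1 Introduction

The Linnik L$(\alpha,\gamma)$ distribution [16] is the law of a symmetric random variable $L$ with characteristic function
$$
\psi(\lambda)=(1+|\gamma\lambda|^\alpha)^{-1},\qquad 0<\alpha\le2,\quad\gamma>0 .
$$
It is geometric stable and serves as a heavy-tailed model for financial returns [15]. For $\alpha<2$ its density is not elementary, so the parameters are usually estimated from sample averages.

Anderson [1] and Jacques, Rémillard and Theodorescu [12] used the empirical characteristic function, and Kozubowski [15] used fractional moments $|L|^q$. In both methods a good choice of constants depends on the unknown parameters. Cahoy [4] avoided this choice by passing to $Y=\log|L|$ and solving the equations
$$
\mathbf EY=\log\gamma+\Gamma'(1),\qquad \operatorname{Var}Y=\frac{\pi^2}{12}+\frac{\pi^2}{3\alpha^2}. \tag{1.1}
$$
The method was extended to generalized Linnik laws in [5]. The simulations in [4] favour log-moments, except for estimating $\alpha$ near 2. They leave open how far these methods are from the Cramér–Rao bound, how quickly further moments close the gap, and which statistics are the best ones to average.

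These questions have a classical formulation. Put $\theta=\log\gamma$. The sign of $L$ is independent of $Y$ and carries no information, so it suffices to consider statistics $T_1(Y),\dots,T_k(Y)$. Let $V$ be their span, $\Sigma$ their covariance matrix, and $J$ their covariance with the score vector for $(\alpha,\theta)$. Under the usual regularity conditions, the smallest asymptotic covariance of a consistent smooth function of their averages is the inverse of $I_V=J^{\mathrm T}\Sigma^{-1}J$ (Barankin and Gurland [2], Kagan [13], Hansen [11]). If $I$ is the Fisher information, the *loss* of $V$ is
$$
\delta(V;\alpha,\theta)=1-\lambda_{\min}(I^{-1}I_V)=\max_s\ \inf_{T\in\mathbb R+V}\mathbf E(s-T)^2, \tag{1.2}
$$
where $s$ runs over the linear combinations of the scores with $\mathbf Es^2=1$. Thus $1-\delta$ is the efficiency for the worst linear combination of the parameters. We take the last expression in (1.2) as the definition, since it makes sense for arbitrary measurable statistics.

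The statistics are fixed before the data are seen, as in [4] and in mergeable data summaries [10]. Our lower bounds do not concern procedures that return to the raw data, such as a Newton step on the likelihood.

Scale families with finitely many sufficient averages are exponential families, and these were classified by Dynkin [6] and Ferguson [7]. For other models, efficiency can be approached by adding moments or frequencies [8, 9, 13]. We know of no earlier determination of the rate for the Linnik law, nor of a sharp lower bound valid for all choices of statistics.

Our aim is to supply both. Let $d(\alpha)$ be the distance from the real axis to the nearest complex zero of the density of $Y$, and put
$$
\kappa=\kappa(\alpha)=\frac{(\alpha+\min(\alpha,1))\,d(\alpha)}{\pi}. \tag{1.3}
$$
For fixed $0<\alpha<2$, we prove that the first $k$ log-moments have loss $k^{-\kappa+o(1)}$, whereas
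$$
\inf_{\dim V\le k}\ \sup_{\theta\in\mathbb R}\ \delta(V;\alpha,\theta)=\exp\{-(\pi+o(1))\sqrt{2\kappa k}\},\qquad k\to\infty. \tag{1.4}
$$
Hence efficiency $1-\varepsilon$ at every scale requires $\varepsilon^{-1/\kappa+o(1)}$ log-moments, while
$$
(1+o(1))\,\frac{\log^2(1/\varepsilon)}{2\pi^2\kappa}
$$
well-chosen statistics are necessary and sufficient. Formula (1.4) is a sharp quantitative counterpart of the Darmois–Koopman–Pitman theorem. We prove it for a class of scale families that also contains the Student and $F$ distributions. The statistics attaining (1.4) depend on $\alpha$. For $\alpha$ bounded away from 2, we remove this dependence at the cost of the constant in the exponent.

The contrast between the two rates parallels that between polynomial and rational approximation of $|x|$, discovered by Newman [17]. Our frequencies are tapered like the nodes studied by Trefethen, Nakatsukasa and Weideman [18], and our lower bound rests on a phase-space count of eigenvalues in the spirit of Widom [19]. The closest result on polynomials that we know is due to Bizeul and Klartag [3, Lemma 9]. For a hyperbolic secant weight and one strip width, it gives the upper bound corresponding to $\kappa=1$. The conformal map in Section 3 is used in a similar way there.

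Section 2 establishes the analytic properties of the density. Section 3 treats log-moments and fractional moments, and Section 4 proves (1.4). Section 5 deals with uniformity in $\alpha$. The estimators are given in Section 6, and Section 7 lists some open questions. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Mellin representation of the random variable $Y$

Write $g_\alpha(y-\theta)$ for the density of $Y$, so that $g_2(y)=\exp(y-e^y)$. We start from the mixture representation of [14, 15] and the fractional moments of [4, 15], continued analytically.

**Result 1.** *Let $0<\alpha<2$. Then $Y-\theta\stackrel d=\log Z+W$, where $Z$ is standard exponential and $W$ is independent of $Z$ with density*
$$
w_\alpha(x)=\frac{\sin(\pi\alpha/2)}{\pi\{\cosh\alpha x+\cos(\pi\alpha/2)\}} . \tag{2.1}
$$
*Thus $g_\alpha=g_2*w_\alpha$, and for $-\min(\alpha,1)<\operatorname{Re}z<\alpha$,*
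$$
M_\alpha(z)=\mathbf Ee^{z(Y-\theta)}=\frac{2\Gamma(1+z)\sin(\pi z/2)}{\alpha\sin(\pi z/\alpha)} . \tag{2.2}
$$

We next isolate the properties that the main theorems need. Let $g$ be a positive continuous density on $\mathbb R$, and let $\mathcal S\subset L^2(g)$ be a finite-dimensional space of real scores. We call $(g,\mathcal S)$ *regular*, with exponent
$$
\kappa=(a+b)d/\pi,
$$
if the following conditions hold for positive numbers $a,b,d$.

**(A)** The ratio $y^{-1}\log g(y)$ tends to $-a$ as $y\to\infty$ and to $b$ as $y\to-\infty$.

**(B)** Each $s\in\mathcal S$ can be written as $s=u+v$, with $u$ and $v$ real on $\mathbb R$. Here $v$ is entire and has polynomial growth in every horizontal strip. The function $u$ is analytic for $|\operatorname{Im}y|<d$ and is $O(e^{-(a+b)|\operatorname{Re}y|})$ in every narrower strip.

**(C)** For some score $s_0=u_0+v_0$, the function $u_0$ is meromorphic on a strip $|\operatorname{Im}y|\le d'$ with $d'>d$, and has the same decay at infinity there. Its poles in this strip are simple and lie on $|\operatorname{Im}y|=d$, and there is at least one.

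For such a pair, $\delta(V;\theta)$ is defined by (1.2) with density $g(y-\theta)$ and scores $s(y-\theta)$.

**Proposition 1.** *Let $0<\alpha<2$. Then $g_\alpha$ is analytic for $|\operatorname{Im}y|<\pi/\alpha$, and $0<d(\alpha)<\pi/\alpha$. With $\mathcal S$ spanned by $-g_\alpha'/g_\alpha$ and $\partial_\alpha g_\alpha/g_\alpha$, the pair $(g_\alpha,\mathcal S)$ is regular with $a=\alpha$, $b=\min(\alpha,1)$ and $d=d(\alpha)$. In particular, $0<\kappa(\alpha)<2$.*

**Proof.** By Stirling's formula, $M_\alpha$ and $\partial_\alpha M_\alpha$ are $O(|\operatorname{Im}z|^Ce^{-\pi|\operatorname{Im}z|/\alpha})$ at infinity in any vertical strip, locally uniformly in $\alpha$. The inversion formula
$$
g_\alpha(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=0}M_\alpha(z)e^{-zy}\,dz \tag{2.3}
$$
therefore shows that $g_\alpha$, $g'_\alpha$ and $\partial_\alpha g_\alpha$ are analytic for $|\operatorname{Im}y|<\pi/\alpha$.

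The poles of the integrands are real, and none lies in $(-b,\alpha)$. Moving the line of integration expands the three functions in terms of the form (polynomial)$\,\times e^{\mu y}$. The expansions hold to any exponential order, uniformly in narrower strips. They have $\mu\le-\alpha$ as $\operatorname{Re}y\to\infty$ and $\mu\ge b$ as $\operatorname{Re}y\to-\infty$. The respective leading terms of $g_\alpha$ are
$$
c_\alpha e^{-\alpha y}\quad\text{and}\quad Q(y)e^{by},\qquad c_\alpha=\tfrac2\pi\Gamma(1+\alpha)\sin(\pi\alpha/2). \tag{2.4}
$$
Here $Q$ is a nonzero constant if $\alpha\ne1$, and has degree one if $\alpha=1$. This proves (A). It also shows that $g_\alpha$ has finitely many zeros in each narrower strip. None of them is real.

We now show that there is a zero with $|\operatorname{Im}y|<\pi/\alpha$. The integral of $g_2(y-x)w_\alpha(x)$ over a pole-free line $\operatorname{Im}x=\eta$ is analytic for $|\operatorname{Im}y-\eta|<\pi/2$. Raising $\eta$ from $0$ to $\pi/\alpha$ continues $g_\alpha$ analytically and crosses one pole, the simple pole $x_1=i(\pi/\alpha-\pi/2)$. Hence, for $|\operatorname{Im}y-\pi/\alpha|\le\pi/4$,
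$$
g_\alpha(y)=C_1g_2(y-x_1)+\int_{\operatorname{Im}x=\pi/\alpha}g_2(y-x)w_\alpha(x)\,dx,\qquad C_1\neq0 .
$$
By dominated convergence, the integral is $c_\alpha e^{-\alpha y}(1+o(1))$, uniformly as $\operatorname{Re}y\to\infty$. In the variable $t=e^{y-x_1}$, with $|\arg t-\pi/2|\le\pi/4$, this reads
$$
g_\alpha(y)=C_1te^{-t}+C_2t^{-\alpha}(1+o(1)),\qquad C_2\ne0 .
$$
The equation $g_\alpha(y)=0$ becomes $t-(1+\alpha)\log t-C_3+o(1)\in2\pi i\mathbb Z$, for a complex constant $C_3$. For large integers $j$, Rouché's theorem gives a solution within distance one of $2\pi ij+(1+\alpha)\log(2\pi ij)+C_3$. This solution has $\operatorname{Re}t>0$, so $0<\operatorname{Im}y<\pi/\alpha$.

Finally, put $R=a+b$ and divide the expansions. Up to $O(e^{-R|\operatorname{Re}y|})$, a score equals a finite sum $E_+$ of terms (polynomial)$\,\times e^{-\mu y}$ on the right, and a finite sum $E_-$ of terms (polynomial)$\,\times Q(y)^{-r}e^{\mu y}$ on the left, with $\mu\ge0$. If $\alpha=1$, replace $1/Q(y)$ by the entire function $(1-e^{2R(y-y_1)})/Q(y)$, where $Q(y_1)=0$. This does not change the order of the error.

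Let $\Phi$ be the standard normal distribution function. It is entire and approaches its limits faster than any exponential in horizontal strips. Thus $v=\Phi E_++(1-\Phi)E_-$ gives (B). Condition (C) holds for $s_0=-g_\alpha'/g_\alpha$ with $d'$ slightly larger than $d$. ∎

The last step also applies to the Student family, where $g(y)\propto e^y(1+e^{2y})^{-(\nu+1)/2}$ and $\kappa=(\nu+1)/2$. It applies to the $F$ family as well, where $g(y)\propto e^{py}(1+e^y)^{-p-q}$ and $\kappa=p+q$.

## 3 Efficiency of log-moments and fractional moments

In this section and the next, $(g,\mathcal S)$ is any regular pair and $\|\cdot\|$ is the norm of $L^2(g)$. Put $\sigma=(a-b)/4$ and $\tau_0=(a+b)/2$. Condition (A) gives
$$
c\,e^{-2\sigma y-\tau''|y|}\le g(y)\le Ce^{-2\sigma y-\tau'|y|}\qquad\text{whenever }\tau'<\tau_0<\tau''. \tag{3.1}
$$
In particular, for $\tau<\tau_0$,
$$
\|e^{(\sigma+i\zeta)y}\|\le C\qquad\text{for }|\operatorname{Im}\zeta|\le\tau/2. \tag{3.2}
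$$
We may use complex coefficients in approximations, since taking real parts does not increase the error.

**Lemma 1.** *Suppose that $g(y)\le C_0e^{-4c_1|y|}$ and that $f$ is analytic on $|\operatorname{Im}y|\le D$ with $|f(y)|\le(1+|y|)^p$. For each integer $m\ge1$ there are numbers $f_j$ such that*
$$
|f_j|\le Cm^pe^{-D|j|/m},\qquad \Big\|f-\sum_{j\in\mathbb Z}f_je^{ijy/m}\Big\|\le Ce^{-c_1m}.
$$
*Keeping only the terms $|j|\le N$ adds at most $Cm^{p+1}e^{-DN/m}$ to the error. The constant $C$ depends only on $D,p,C_0,c_1$.*

**Proof.** The cutoff $\chi(y)=\Phi(y+2m)-\Phi(y-2m)$ satisfies $|\chi(x+i\eta)|\le e^{\eta^2/2}\chi(x)$. Periodize $f\chi$ with period $2\pi m$. The Fourier coefficients are $f_j=(2\pi m)^{-1}\int f\chi\, e^{-ijy/m}dy$, and moving the contour to $\operatorname{Im}y=\pm D$ gives their bound. The periodization differs from $f$ by at most $Cm^pe^{-m^2/2}$ on $[-m,m]$, and it is $O(m^{p+1})$ everywhere. Integrating against $g$ proves the claim. ∎

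For $u$ as in (B), write $h(y)=e^{-\sigma y}u(y)$ and $\hat h(\zeta)=\int h(y)e^{-i\zeta y}dy$. Moving the contour shows that, for each $d_0<d$,
$$
|\hat h(\zeta)|\le Ce^{-d_0|\operatorname{Re}\zeta|},\qquad|\operatorname{Im}\zeta|\le\tau_0 . \tag{3.3}
$$
Let $h_0$ be the function obtained in this way from $u_0$.

**Lemma 2.** *The function $A(\zeta)=\hat h_0(\zeta)\cosh(d\zeta)$ is analytic and bounded for $|\operatorname{Im}\zeta|\le\tau_0$. There is $H>0$ such that, for all real $x$,*
$$
\int_x^{x+H}|A(\xi)|^2d\xi\ge c,\qquad\int_x^{x+1}\big|\log|A(\xi)|\big|\,d\xi\le C. \tag{3.4}
$$

**Proof.** Let $x_l-id$ be the finitely many poles of $u_0$ on the lower line. For $\operatorname{Re}\zeta\ge0$, moving the contour to $\operatorname{Im}y=-d'$ gives
$$
\hat h_0(\zeta)=e^{-d\zeta}\sum_lr_le^{-ix_l\zeta}+O(e^{-d'\operatorname{Re}\zeta}),\qquad r_l\ne0 .
$$
Together with $A(-\bar\zeta)=\overline{A(\zeta)}$, this proves boundedness. The mean square of the sum over $[x,x+H]$ tends to $\sum|r_l|^2$ as $H\to\infty$, uniformly in $x$. This gives the first inequality for large $|x|$. For bounded $x$ it holds because $A$ is analytic and not identically zero.

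Suppose that the second integral tends to infinity along a sequence $t_j$. By Montel's theorem and the first inequality, a subsequence of $A(t_j+\cdot)$ converges locally uniformly to a nonzero analytic function. By Hurwitz's theorem, near $[0,1]$ these functions are monic polynomials of fixed degree with bounded zeros, multiplied by functions bounded away from $0$ and $\infty$. The integrals are then bounded, a contradiction. ∎

On the real line we shall use the nonnegative function
$$
P(\xi)=\hat h_0(\xi)A(-\xi)=\frac{|A(\xi)|^2}{\cosh(d\xi)} . \tag{3.5}
$$

Let $\mathcal P_k$ be the space of polynomials in $y$ of degree at most $k$. Call $V$ a *real-order family of size $k$* if $\mathbb R+V$ is spanned by functions $y^re^{q_jy}$, $0\le r<m_j$, with real $q_j$ and $\sum m_j\le k+1$. This covers log-moments, fractional moments and their combinations. These spaces are translation invariant, so their loss does not depend on $\theta$.

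**Theorem 1.** *For a regular pair with exponent $\kappa$, as $k\to\infty$,*
$$
\delta(\mathcal P_k;\theta)=k^{-\kappa+o(1)}.
$$
*The infimum of the loss over all real-order families of size $k$ is also $k^{-\kappa+o(1)}$.*

**Proof.** For $|\nu|<\tau/2$, the function
$$
B_\nu(\zeta)=\frac{e^{\pi\zeta/\tau}-e^{-i\pi\nu/\tau}}{e^{\pi\zeta/\tau}+e^{i\pi\nu/\tau}}
$$
maps the strip $|\operatorname{Im}\zeta|<\tau/2$ conformally onto the unit disc and vanishes at $-i\nu$.

*Upper bound.* Take $2|\sigma|<\tau<\tau_0$, and let $\varphi$ be a unit vector of $L^2(g)$ orthogonal to $\mathcal P_k$. The function $F(\zeta)=\int\varphi\, e^{(\sigma+i\zeta)y}g\,dy$ is bounded in the strip by (3.2), and has a zero of order at least $k+1$ at $i\sigma$. The Schwarz lemma gives $|F|\le C|B_{-\sigma}|^{k+1}$. A direct calculation gives
$$
1-|B_{-\sigma}(\xi+i\sigma)|^2\ge\cos^2(\pi\sigma/\tau)\,e^{-\pi|\xi|/\tau}.
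$$
By duality, for every $D_1>0$,
$$
\operatorname{dist}(e^{i\xi y},\mathcal P_k)\le C\exp(-cke^{-\pi|\xi|/\tau})\le Ck^{-D_1\tau/\pi}e^{D_1|\xi|}.
$$
Apply this to each term in Lemma 1, with $m=\lceil\log^2k\rceil$ and $D_1<D$. Letting $D_1\uparrow D$ and $\tau\uparrow\tau_0$, we obtain
$$
\operatorname{dist}(f,\mathcal P_k)\le k^{-D\tau_0/\pi+o(1)}. \tag{3.6}
$$
For a score, $D$ can be any number below $d$. Since $2d\tau_0/\pi=\kappa$, applying (3.6) to a basis of $\mathcal S$ gives $\delta(\mathcal P_k;\theta)\le k^{-\kappa+o(1)}$.

*Lower bound.* Take $\tau_0<\tau<2\tau_0$, and let $V$ be a real-order family of size $k$. Let $T\in V+\mathcal P_k$ have finite norm. By (A), the exponents $\nu$ occurring in $e^{-\sigma y}T$ satisfy $|\nu|\le\tau_0/2$. There are at most $2k+2$ of them, counted with multiplicity. Let $B$ be the product of the corresponding $B_\nu$. Then $|B|\le1$ in the strip, and
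$$
|B(\xi)-1|\le(4k+4)e^{-\pi\xi/\tau}\qquad\text{for real }\xi .
$$

For $\xi_0>0$, define $\varphi$ by
$$
\int\varphi(y)e^{i\zeta y}dy=B(\zeta)A(-\zeta)e^{-(\zeta-\xi_0)^2}.
$$
Plancherel's theorem on the lines $\operatorname{Im}\zeta=\pm\tau/2$ gives $\int|\varphi|^2e^{\tau|y|}dy\le C$. The zeros of $B$ give $\int\varphi\, e^{-\sigma y}T\,dy=0$. By the Cauchy–Schwarz inequality, (3.1) and Lemma 2,
$$
C\|u_0-T\|\ge\Big|\int P(\xi)B(\xi)e^{-(\xi-\xi_0)^2}d\xi\Big|\ge e^{-d\xi_0}\big(c-Cke^{-\pi\xi_0/\tau}\big).
$$
Choose $\xi_0=(\tau/\pi)\log k+C'$ with $C'$ large. Then $\|u_0-T\|\ge ck^{-d\tau/\pi}$, with $c$ independent of $V$ and $T$.

By (3.6), $\operatorname{dist}(v_0,\mathcal P_k)$ decays faster than any power of $k$. Hence $\operatorname{dist}(s_0,\mathbb R+V)\ge ck^{-d\tau/\pi}$ for large $k$. Letting $\tau\downarrow\tau_0$ completes the proof. ∎

## 4 The best choice of $k$ statistics

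We now allow arbitrary statistics. No smoothness or invariance is assumed of them.

**Theorem 2.** *For a regular pair with exponent $\kappa$, let $\Delta_k=\inf_V\sup_{\theta\in\mathbb R}\delta(V;\theta)$, where $V$ runs over all spaces of measurable functions of dimension at most $k$. Then*
$$
\lim_{k\to\infty}\frac{\log\Delta_k}{\sqrt k}=-\pi\sqrt{2\kappa}.
$$
*The rate is attained by spaces spanned by real and imaginary parts of functions $e^{zy}$, $z\in\mathbb C$. In particular, (1.4) holds for every $0<\alpha<2$.*

**Proof.** Put $\beta=\pi\sqrt{2\kappa}=2\sqrt{\pi\tau_0d}$. Steps 1–3 treat the parts $u$ of the scores, and Step 4 restores the parts $v$.

*Step 1: the frequencies.* Fix $d_0<d$ and $\tau<\tau_0$. For large $\Xi$, put
$$
\Omega(\zeta)=\frac{d_0}{\pi\tau}\Big\{(\Xi+C_0)\zeta-\frac\zeta2\sqrt{\zeta^2+\tau^2}\Big\}.
$$
The derivative of $\frac\zeta2\sqrt{\zeta^2+\tau^2}$ is $|\operatorname{Re}\zeta|+O(1)$ for $|\operatorname{Im}\zeta|\le\tau/2$. We can therefore fix $C_0$ so that, on the rectangle $|\operatorname{Re}\zeta|\le\Xi$, $|\operatorname{Im}\zeta|\le\tau/2$,
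$$
\operatorname{Re}\Omega'(\zeta)\ge1+\frac{d_0}{\pi\tau}(\Xi-|\operatorname{Re}\zeta|),\qquad|\operatorname{Im}\Omega'(\zeta)|\le C. \tag{4.1}
$$
Let $j=\lfloor(k-1)/2\rfloor$, and choose $\Xi$ so that $\Omega(\Xi)=j+\frac12$. Then $d_0\Xi\sim\sqrt{\pi\tau d_0k}$.

By (4.1), $|\operatorname{Im}\Omega(\zeta)|\ge|\operatorname{Im}\zeta|$ in the rectangle. So $\Omega$ takes integer values there only at the real points $\omega_l=-\omega_{-l}$ defined by $\Omega(\omega_l)=l$, $|l|\le j$. Let $V_k$ be spanned by the real and imaginary parts of the functions $e^{(\sigma+i\omega_l)y}$. This space is translation invariant and has dimension at most $k$.

Put $G(\zeta)=(2\pi)^{-1}\hat h(\zeta)e^{(\sigma+i\zeta)y}$, so that $u=\int_{\mathbb R}G(\xi)\,d\xi$. By (3.2) and (3.3), $\|G(\zeta)\|\le Ce^{-d_0|\operatorname{Re}\zeta|}$. Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of the boundary of the rectangle, both directed from $-\Xi$ to $\Xi$. The residue theorem gives
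$$
\int_{-\Xi}^{\Xi}G\,d\xi-\sum_{|l|\le j}\frac{G(\omega_l)}{\Omega'(\omega_l)}=\int_{\Gamma_+}\frac{G\,d\zeta}{1-e^{-2\pi i\Omega}}+\int_{\Gamma_-}\frac{G\,d\zeta}{1-e^{2\pi i\Omega}} .
$$

On the horizontal sides, (4.1) gives $2\pi|\operatorname{Im}\Omega|\ge\pi\tau+d_0(\Xi-|\operatorname{Re}\zeta|)$. On the vertical sides, $\operatorname{Re}\Omega$ is within $C|\operatorname{Im}\zeta|$ of a half-integer and $|\operatorname{Im}\Omega|\ge|\operatorname{Im}\zeta|$, so $\Omega$ stays away from $\mathbb Z$. Both integrands on the right thus have norm at most $Ce^{-d_0\Xi}$. The same bound holds for the integral of $G$ over $|\xi|>\Xi$. Hence $\operatorname{dist}(u,V_k)\le C\Xi e^{-d_0\Xi}$.

The frequencies do not depend on $u$. Letting $d_0\uparrow d$ and $\tau\uparrow\tau_0$ slowly with $k$, we get
$$
\operatorname{dist}(u,V_k)^2\le e^{-(\beta-o(1))\sqrt k} \tag{4.2}
$$
simultaneously for $u_0$ and for the parts $u$ of a basis of $\mathcal S$.

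*Step 2: reduction to eigenvalues.* Define
$$
\mathcal E_k=\inf_{\dim V\le k}\ \sup_\theta\ \inf_{T\in V}\int|u_0(y-\theta)-T(y)|^2g(y-\theta)\,dy .
$$
Now take $\tau_0<\tau_1<\tau<2\tau_0$, and put $\rho(y)=(\cosh\tau y)^{-1/2}$. Let $K$ be the Hilbert–Schmidt operator on $L^2(\mathbb R)$ with kernel $\rho(y)h_0(y-\theta)\rho(\theta)$.

Suppose that $\dim V\le k$ and that the supremum above is less than $\mathcal E$ for this $V$. We have
$$
\rho(y)^2\rho(\theta)^2\le4e^{-\tau_1|y-\theta|}e^{-(\tau-\tau_1)|\theta|}.
$$
By (3.1), the column of the kernel indexed by $\theta$ is therefore within squared distance $C\mathcal Ee^{-(\tau-\tau_1)|\theta|}$ of the space $(\rho e^{-\sigma y}V)\cap L^2(\mathbb R)$. Project the columns onto this space and integrate over $\theta$. It follows that $K$ is within $C\sqrt{\mathcal E}$ of an operator of rank at most $k$. So the $(k+1)$th singular value of $K$ is at most $C\sqrt{\mathcal E_k}$.

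We pass from $K$ to a positive operator. Write $[F]$ for the operator that multiplies Fourier transforms by $F$. By the Paley–Wiener theorem, the Fourier transform identifies $L^2(\cosh\tau y\,dy)$ with the Hardy space of the strip $|\operatorname{Im}\zeta|<\tau/2$. The function $A^*(\zeta)=A(-\zeta)$ is bounded and analytic there, so $\rho^{-1}[A^*]\rho$ is bounded on $L^2(\mathbb R)$. By (3.5),
$$
K_1=\rho[P]\rho=K\,\rho^{-1}[A^*]\rho
$$
is positive and compact. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy
$$
\lambda_{k+1}\le C\sqrt{\mathcal E_k}. \tag{4.3}
$$

*Step 3: a determinant bound.* Consider the orthonormal functions
$$
\phi_{r,j}(y)=\sqrt2\,\sin(\pi j(y-r))\,\mathbf 1_{[r,r+1]}(y),\qquad r\in\mathbb Z,\ j\ge1 .
$$
List them as $\phi_1,\phi_2,\dots$ in increasing order of $\tau|r|+\pi dj$. The number of pairs with $\tau|r|+\pi dj\le t$ is asymptotic to $t^2/(\pi\tau d)$, so the $i$th value is asymptotic to $\sqrt{\pi\tau d\,i}$. Compressing $K_1$ to the span of $\phi_1/\rho,\dots,\phi_N/\rho$ gives
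$$
\lambda_1\cdots\lambda_N\ge\frac{\det\big(\langle[P]\phi_i,\phi_l\rangle\big)_{i,l\le N}}{\det\big(\langle\rho^{-2}\phi_i,\phi_l\rangle\big)_{i,l\le N}} .
$$
By Hadamard's inequality, the denominator is at most the product of the factors $Ce^{\tau|r|}$.

For the numerator, diagonalize the matrix and apply Jensen's inequality to each eigenvector. Since $\sum_{i\le N}|\hat\phi_i|^2$ is unchanged by a unitary change of basis, we obtain
$$
\log\det\big(\langle[P]\phi_i,\phi_l\rangle\big)\ge\sum_{i\le N}\int\log P(\xi)\,\frac{|\hat\phi_i(\xi)|^2}{2\pi}\,d\xi .
$$
Here $\log P\ge-d|\xi|+2\log|A|$. The probability density $|\hat\phi_{r,j}|^2/2\pi$ has second moment $(\pi j)^2$, and it is at most $C\sum_\pm(1+|\xi\pm\pi j|)^{-2}$. By (3.4), the corresponding integral is at least $-\pi dj-C$. Therefore
$$
\sum_{i\le N}\log(1/\lambda_i)\le\big(\tfrac23+o(1)\big)\sqrt{\pi\tau d}\;N^{3/2}.
$$

Put $\ell_k=\log(1/\mathcal E_k)$. Using (4.3) and letting $\tau\downarrow\tau_0$, we get $\sum_{k\le N}\ell_k\le(\frac23+o(1))\beta N^{3/2}$. On the other hand, $\ell_k$ is nondecreasing, and $\ell_k\ge(\beta-o(1))\sqrt k$ by (4.2). For fixed $\varepsilon>0$ and $N=\lfloor(1+\varepsilon)k\rfloor$, it follows that
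$$
(N-k)\ell_k\le\sum_{k<i\le N}\ell_i\le\tfrac23\beta k^{3/2}\big\{(1+\varepsilon)^{3/2}-1+o(1)\big\}.
$$
Letting $\varepsilon\downarrow0$ proves that $\ell_k\sim\beta\sqrt k$.

*Step 4: the entire parts.* Fix $0<\varepsilon<1$. Apply Lemma 1 to each $v$ with $m=\lceil\beta\sqrt k/c_1\rceil$, $N=\lfloor\varepsilon k/3\rfloor$, and a sufficiently large fixed $D$. For large $k$, one translation-invariant trigonometric space of dimension at most $\varepsilon k$ approximates all the $v$ with error $O(e^{-\beta\sqrt k})$. Adding this space to $V_k$, or to an arbitrary $\mathbb R+V$, gives respectively
$$
\Delta_{\lceil(1+\varepsilon)k\rceil}\le e^{-(\beta-o(1))\sqrt k},\qquad\mathcal E_{\lceil(1+\varepsilon)k\rceil+1}\le C\big(\Delta_k+e^{-2\beta\sqrt k}\big).
$$
Since $\varepsilon$ is arbitrary, $\log\Delta_k\sim-\beta\sqrt k$. ∎

For the Linnik law, the statistics of Step 1 are $|L|^\sigma\cos(\omega_l\log|L|)$ and $|L|^\sigma\sin(\omega_l\log|L|)$, with $\sigma=\max(\alpha-1,0)/4$.

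## 5 Statistics that do not depend on $\alpha$

An attraction of log-moments is that they require no knowledge of the parameters. We now show that this property is compatible with a loss of order $e^{-c\sqrt k}$. First we need bounds that remain valid as $\alpha\downarrow0$.

**Lemma 3.** *Let $\bar\alpha<2$. There are $C,D>0$ such that the following holds for all $0<\alpha\le\bar\alpha$. The density of $X=\alpha(Y-\theta)$ is at most $Ce^{-|x|/4}$. Every score of unit norm, as a function of $x=\alpha(y-\theta)$, is analytic and bounded by $C(1+|x|)$ for $|\operatorname{Im}x|\le D$.*

**Proof.** Put $G=\log Z$ and $\tilde w(x)=w_\alpha(x/\alpha)/\alpha$. The density of $X$ is $\tilde g(x)=\mathbf E\tilde w(x-\alpha G)$. By (2.1), $\tilde w(x)$ is uniformly comparable to $e^{-|x|}$. Since $\mathbf Ee^{|G|/2}<\infty$, we get $ce^{-|x|}\le\tilde g(x)\le Ce^{-|x|/4}$.

The derivatives of $\log\tilde w$ in $x$ and $\alpha$ are uniformly bounded in a fixed strip around $\mathbb R$. Choose $D$ so small that $|\tilde w(x+i\eta)/\tilde w(x)-1|\le\frac12$ for real $x$ and $|\eta|\le D$. Then $|\tilde g(x+i\eta)|\ge\tilde g(x)/2$.

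Let $s_1$ be the $\theta$-score divided by $\alpha$, and let $s_2$ be the $\alpha$-score multiplied by $\alpha$. Differentiating the density $\alpha\,\mathbf E\tilde w(\alpha(y-\theta-G))$ gives
$$
|s_1(x+i\eta)|\le C,\qquad|s_2(x+i\eta)|\le C(1+|x|)+C\,\frac{\mathbf E\{|G|\,\tilde w(x-\alpha G)\}}{\tilde g(x)} .
$$
Splitting the expectation at $|G|=2(1+|x|)$ bounds the last ratio by $C(1+|x|)$.

Finally, let $X_0=X-\mathbf EX$ and $s=t_1s_1+t_2s_2$. Differentiating (1.1) gives $\mathbf E(sX_0)=t_1$ and $\mathbf E(sX_0^2)=-2\pi^2t_2/3$. As $\mathbf EX_0^4\le C$, the coefficients of a score of unit norm are bounded. ∎

**Theorem 3.** *Consider the Linnik family.*

*(i) Let $\mathcal T_m$ be spanned by the $2m^2$ statistics $\cos(jY/m)$ and $\sin(jY/m)$, $1\le j\le m^2$. On each compact set of $\alpha\in(0,2)$, we have $\sup_\theta\delta(\mathcal T_m;\alpha,\theta)\le Ce^{-cm}$.*

*(ii) There is a single sequence of spaces $U_k$ of continuous functions of polynomial growth, with $\dim U_k\le k$, such that for every $\bar\alpha<2$,*
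$$
\sup_{0<\alpha\le\bar\alpha}\ \sup_{\theta\in\mathbb R}\ \delta(U_k;\alpha,\theta)\le Ce^{-c\sqrt k},
$$
*where $c$ and $C$ depend only on $\bar\alpha$.*

By Theorem 2, the order $\sqrt k$ of the exponent cannot be improved.

**Proof.** Part (i) follows from Lemma 3 and Lemma 1 with $N=m^2$. For (ii), it suffices to construct spaces $\mathcal W_m$ of dimension $O(m^2)$ whose loss is at most $Ce^{-cm}$ for all $\alpha\le1$ and all $\theta$. We then take $U_k=\mathcal T_m+\mathcal W_m$, with $m$ a small multiple of $\sqrt k$.

Let $D$ be given by Lemma 3 with $\bar\alpha=1$. Given $(\alpha,\theta)$, choose $j_0\in\mathbb Z$ with $D/4<\alpha2^{j_0}\le D/2$. Put $r_0=\lfloor2^{-j_0}\theta\rfloor$ and use the coordinate $x$ defined by $y=2^{j_0}(x+r_0)$. In this coordinate the density is at most $Ce^{-c_0|x|}$, where $c_0=D/16$. A score $s$ of unit norm is analytic and bounded by $C(1+|x|)$ for $|\operatorname{Im}x|\le2$.

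*Local approximation.* For $m\ge2$, let $\chi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with $m+1$ centred uniform densities of width $1/(m+1)$. It is supported in $[-1,1]$, its integer translates sum to one, and $|\chi^{(i)}|\le(2m+2)^i$ for $i\le m$. For $0\le p<m$, the function $\chi_p(x)=x^p\chi(x)$ satisfies $|\chi_p|\le1$ and $|\chi_p^{(m)}|\le(4m)^m$. Consider
$$
s^*(x)=\sum_{|r|\le m}\ \sum_{p<m}\frac{s^{(p)}(r)}{p!}\,\chi_p(x-r).
$$
By Cauchy's estimates, the coefficients are $O(m2^{-p})$. Hence $|s-s^*|\le Cm2^{-m}$ on $[-m,m]$, and $|s-s^*|\le C(m+|x|)$ elsewhere. Thus $\|s-s^*\|\le Ce^{-cm}$.

It remains to approximate each $\chi_p(x-r)$, $|r|\le m$, by one space that does not depend on $(j_0,r_0)$. We do so by letting each statistic serve many well-separated positions and scales.

*The statistics.* Put $H=\max(2,4/c_0)$. Say that two distinct pairs $(j,r)$ and $(j+l,r')$ in $\mathbb Z^2$ *conflict* if
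$$
0\le l\le m\quad\text{and}\quad|r-2^lr'|\le2^l+H(l+1)m .
$$
A pair conflicts with at most $3(m+1)+8Hm$ pairs whose first coordinate is at least its own. Colouring greedily in decreasing order of $j$, we can colour any finite set of pairs with $O(m)$ colours so that conflicting pairs get different colours. A diagonal argument gives such a colouring of all of $\mathbb Z^2$.

For a colour $\nu$ and $p<m$, put
$$
W_j(y)=\sum_{r:\,(j,r)\text{ has colour }\nu}\chi_p(2^{-j}y-r).
$$
The terms of this sum have disjoint supports. Let $\Pi_j$ be the Taylor polynomial of $W_j$ at $0$ of degree $m-1$, and define
$$
T_{\nu,p}=\sum_{j<0}2^{jm/2}W_j+\sum_{j\ge0}2^{jm/2}(W_j-\Pi_j).
$$
Since $|W_j^{(m)}|\le(4m2^{-j})^m$, the series converges locally uniformly and has polynomial growth. Let $\mathcal W_m$ be spanned by all the $T_{\nu,p}$ and by $\mathcal P_{m-1}$. Its dimension is $O(m^2)$.

*The error.* Let $|r|\le m$, and let $\nu$ be the colour of $(j_0,r_0+r)$. Modulo $\mathcal P_{m-1}$, the function $2^{-j_0m/2}T_{\nu,p}$ equals $\sum_l2^{lm/2}W_{j_0+l}$, where for $l>m$ we subtract the Taylor polynomial of degree $m-1$ at $x=0$. The term $l=0$ contains $\chi_p(x-r)$. The remainder has three parts.

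- The terms with $l<0$ sum to at most $2\cdot2^{-m/2}$ in absolute value.
- For $0\le l\le m$, the colouring forces the remaining summands to vanish for $|x|\le H(l+1)m/2$. Their norm at level $l$ is at most $C2^{lm/2}e^{-c_0H(l+1)m/4}\le C2^{-m-lm/2}$.
- For $l>m$, the term is at most $2^{-lm/2}(4m|x|)^m/m!$ in absolute value. Since $\|x^m/m!\|\le C^m$, these terms have total norm at most $(Cm)^m2^{-m^2/2}$.

So $\chi_p(x-r)$ is within $C2^{-m/2}$ of $\mathcal W_m$. Summing over $r$ and $p$ completes the proof. ∎

The restriction $\bar\alpha<2$ cannot be dropped, whatever statistics are used.

**Theorem 4.** *For every fixed finite-dimensional space $V$ of measurable functions,*
$$
\lim_{\alpha\uparrow2}\ \sup_{\theta\in\mathbb R}\ \delta(V;\alpha,\theta)=1 .
$$
*Moreover, $\kappa(\alpha)\le(3+o(1))/\log\frac1{2-\alpha}$ as $\alpha\uparrow2$.*

**Proof.** Put $\varepsilon=2-\alpha$, $\Lambda=\log(1/\varepsilon)$ and $y_0=\log\Lambda$, with $\varepsilon$ small. By (2.1), $w_\alpha(x)\ge c\varepsilon e^{-\alpha|x|}$ for all $x$, and $w_\alpha(x)\le C\varepsilon e^{-\alpha|x|}$ for $|x|\ge\frac12$. By symmetry, $\int_0^1w_\alpha\ge\frac14$. Convolving with $g_2$ gives $g_\alpha\ge cg_2$ on $\mathbb R$, and
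$$
c\varepsilon e^{-\alpha y}\le g_\alpha(y)\le Ce^{-\alpha y}\{\varepsilon+\exp(-e^y/2)\},\qquad y\ge0. \tag{5.1}
$$
Move the line in (2.3) to $\operatorname{Re}z=-\frac34$ and to $\operatorname{Re}z=\frac52$. Uniformly for $\frac32\le\alpha\le2$, this gives $|\partial_\alpha g_\alpha(y)|\le Ce^{3y/4}$ on $\mathbb R$, and
$$
\partial_\alpha g_\alpha(y)=(\partial_\alpha c_\alpha-c_\alpha y)e^{-\alpha y}+O(e^{-5\operatorname{Re}y/2}),\qquad|\operatorname{Im}y|\le1. \tag{5.2}
$$
By (2.4), $c_\alpha\sim2\varepsilon$ and $\partial_\alpha c_\alpha\to-2$.

These estimates locate the integral of $(\partial_\alpha g_\alpha)^2/g_\alpha$:

- over $y\ge y_0+1$ it is at least $c\varepsilon^{-1}\Lambda^{-\alpha}$;
- over $y\le y_0-1$ it is at most $C\Lambda^{1/2}\varepsilon^{-1/e}$;
- over $y\ge y_0+R$, with $R\ge1$, it is at most $Ce^{-R}\varepsilon^{-1}\Lambda^{-\alpha}$.

So the normalized $\alpha$-score $s$ has squared norm at most $Ce^{-R}+o(1)$ outside the window $y_0-1\le y-\theta\le y_0+R$.

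The locally square-integrable elements of $\mathbb R+V$ form a finite-dimensional space. Choose $t$ so that any of them that vanishes a.e. on $[-t,t]$ vanishes a.e. on $\mathbb R$. Take $\theta=t+2-y_0$. The window is then the fixed interval $[t+1,t+2+R]$. By equivalence of norms, the Lebesgue integral of $T^2$ over it is at most $C_R\int_{-t}^tT^2$.

The density $g_\alpha(y-\theta)$ is at most $C\varepsilon^{1/6}$ on the window, by (5.1). It is at least $c\varepsilon^{1/7}$ on $[-t,t]$, because $g_\alpha\ge cg_2$. Thus every $T\in\mathbb R+V$ of unit norm has norm $o(1)$ on the window, uniformly in $T$. The Cauchy–Schwarz inequality gives $|\mathbf E(sT)|\le Ce^{-R/2}+o(1)$. As $R$ is arbitrary, the first claim follows.

For the second claim, integrate (5.2) from $\alpha$ to $2$. With $x=e^y$, this gives
$$
g_\alpha(y)=xe^{-x}+2\varepsilon x^{-2}(1+o(1)),
$$
uniformly in the complex disc $|y-y_0|\le1$. By Rouché's theorem there is a zero at $x=\Lambda+3\log\Lambda-\log2+i\pi+o(1)$. Hence $d(\alpha)\le(\pi+o(1))/\Lambda$, and (1.3) gives the bound on $\kappa$. ∎

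This is consistent with the deterioration near $\alpha=2$ seen in the simulations of [4], and it shows that no other fixed finite family avoids the difficulty at all scales.

## 6 Asymptotic normality of the estimators

The losses above are attained by a standard one-step correction of the estimator of [4]. Write $\vartheta=(\alpha,\theta)^{\mathrm T}$. Let $\bar T$ be the average of a vector $T$ of statistics over $n$ independent observations, and let $\mu(\vartheta)=\mathbf ET$. Suppose that $T$ includes $Y$ and $Y^2$, and let $\tilde\vartheta$ solve the sample version of (1.1). Define
$$
\hat\vartheta=\tilde\vartheta+\big(I_V^{-1}J^{\mathrm T}\Sigma^{-1}\big)(\tilde\vartheta)\,\big\{\bar T-\mu(\tilde\vartheta)\big\}, \tag{6.1}
$$
with an arbitrary value when there is no solution with $\tilde\alpha\in(0,2)$.

**Proposition 2.** *Let $0<\alpha<2$. Suppose that $1,T_1,\dots,T_k$ are continuous, linearly independent, and $O(e^{q_1y}+e^{q_2y})$ for some $-\min(\alpha,1)/2<q_1<q_2<\alpha/2$. Then, as $n\to\infty$,*
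$$
\sqrt n(\hat\vartheta-\vartheta)\stackrel d\longrightarrow N\big[\mathbf 0,I_V^{-1}\big],\qquad I^{-1}\le I_V^{-1}\le\frac{I^{-1}}{1-\delta(V;\alpha,\theta)} .
$$

**Proof.** Moving the line in (2.3) and using the growth condition shows that, near $\vartheta$, $\Sigma$ is continuous and $\mu$ is continuously differentiable with Jacobian $J$. The matrix $\Sigma$ is nonsingular by linear independence, and $J$ has rank two by (1.1). By [4], $\tilde\vartheta-\vartheta=O_P(n^{-1/2})$. Expanding $\mu(\tilde\vartheta)$ in (6.1) gives
$$
\hat\vartheta-\vartheta=I_V^{-1}J^{\mathrm T}\Sigma^{-1}\{\bar T-\mu(\vartheta)\}+o_P(n^{-1/2}).
$$
The central limit theorem gives the limit, and the matrix inequalities restate (1.2). ∎

After $Y$ and $Y^2$ are adjoined, the proposition applies to a basis of $\mathcal P_k$ and of each family constructed in Theorems 2 and 3. For log-moments and moments of complex order, every ingredient of (6.1) is explicit through $\mathbf Ee^{zY}=e^{z\theta}M_\alpha(z)$. The density is never evaluated, and the data enter only through $\bar T$.

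## 7 Concluding remarks

For a regular scale family, one number $\kappa$ governs the efficiency of moment estimation. It combines the two tail exponents with the distance to the nearest complex singularity of the score. Log-moments have the best possible exponent among moments of real order, but their loss decreases only like $k^{-\kappa}$. Moments of complex order reach $\exp\{-(\pi+o(1))\sqrt{2\kappa k}\}$, and no statistics do better uniformly in the scale.

Our results concern asymptotic variances for large $k$, and we have not studied performance at small sample sizes. Two questions remain open for the Linnik family: the best constant in Theorem 3 over a given range of $\alpha$, and the rate at which $k$ must grow as $\alpha\uparrow2$. It would also be useful to verify conditions (A)–(C) for stable and generalized Linnik laws, and to find the analogue of (1.4) for the multivariate Linnik distribution of [1].
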